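\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{frontmatter}
\title{Stability and Delay of Large Asymmetric Random Access Networks with Adaptive Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a slotted random access network of $N$ buffered relays with unequal arrival rates and transmission probabilities, in which a relay may transmit more often when others are empty. Arrivals are independent Bernoulli, at most one packet is received per slot, and all rates are of order $1/N$. The relays adapt through a common smooth factor, and the total attempt rate does not exceed its throughput-optimal value. Buffered slotted ALOHA is a special case. We prove that the decoupling approximation, which treats the queues as independent, gives the stability region within a factor $1\pm N^{-1+\eta}$ for every $\eta>0$. For loads that keep this margin from the predicted boundary, it gives the mean delay of every relay with vanishing relative error whenever the spare capacity $\epsilon$ of the network satisfies $N\epsilon\to\infty$. The scale $1/N$ is sharp. For a group of bottleneck relays whose loads are well separated from the rest, we obtain an explicit, asymptotically exact conservation law for their delays. In ALOHA with transmission probability $1/N$, the delay of a single such relay is asymptotically its decoupled value times $1+(2e-1)/(4eN\epsilon)$.
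\end{abstract}
\end{frontmatter}

\section{Introduction}
Buffered relays that share a random access channel are coupled: whenever one of them empties, the others are served faster. The coupling is stronger if the relays adapt their transmission probabilities to each other's status. Dimitriou and Pappas \cite{DP} determined the stability region and the delay of two asymmetric adaptive relays by solving a boundary value problem. They left open the delay for an arbitrary number of relays, where that method is unavailable.

For large networks, the usual substitute is the decoupling approximation. Each buffer is treated as an isolated queue, and its service probability is found from a fixed point equation. Delay matters most near the boundary of the stability region, and there the approximation is hardest to justify. A small error in a service probability changes the delay greatly, and some queues relax very slowly. In this work we analyze large asymmetric networks up to a relative distance $N^{-1+\eta}$ from that boundary.

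\subsection{Related work}
Exact delay results mostly concern two queues; see \cite{FI,SS,Nain,NMT,DP}. Stochastic dominance \cite{RE,Szp,BJL} describes the stability region for more queues, but in terms of unknown stationary probabilities of smaller systems. Delay formulas for many queues are usually derived by assuming decoupling; see, e.g., \cite{DL}.

The closest earlier work is by Bordenave, McDonald and Prouti\`ere \cite{BMP}. They treat non-adaptive ALOHA with finitely many user classes, $\sum_ip_i\le1$, and Markov modulated arrivals. They prove that the decoupled stability region is exact up to a relative error $o(1)$, and that the queues become independent at a fixed stable load. Rates of convergence and $1/N$ corrections for heterogeneous mean field models appear in \cite{AG,Ying}. We know of no version of those results that is uniform as queues approach saturation.

Joint many-queue and heavy traffic limits lead to reflected diffusions that interact through their local times. Baker, Hambly and Jettkant \cite{BHJ} study such systems, including the critical interaction strength, and Atar \cite{Atar} derives one from large Jackson networks. These works concern process limits, and not the stationary delay of the finite network. For a fixed network it is classical that a single bottleneck inherits variance from the other stations \cite{Reiman}. The effect found below is of this kind, although no packet is routed between our relays.

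\subsection{Contribution}
All results hold under assumptions (A1)--(A3) of Section \ref{mod}. Every relay may have its own parameters, provided that they are of order $1/N$.

\subsubsection{Stability analysis}
We show that the decoupled region is exact within a factor $1\pm N^{-1+\eta}$. For Bernoulli arrivals this makes the theorem of \cite{BMP} quantitative, removes the restriction to finitely many classes, and allows adaptive relays.

\subsubsection{Delay analysis}
Suppose that every predicted load is at most $1-N^{-1+\eta}$. We bound the relative error in the predicted delay of each relay by $O(1/(N\epsilon))+o(1)$, where $\epsilon$ is the spare capacity of the whole network. We then identify the leading correction for well separated bottleneck relays, and show that the order $1/(N\epsilon)$ is attained. Decoupling can therefore underestimate a delay by an unbounded factor, even though it predicts the mean service rate accurately. The cause is a slow collective fluctuation of the service offered by the other relays.

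Section \ref{mod} describes the model. Sections \ref{stab}, \ref{del} and \ref{bot} treat stability, delay and bottleneck relays, and Section \ref{num} gives an example. The proofs are in the appendices.

\section{Model description and notation}\label{mod}
\subsection{Network model}
Relays $R_1,\dots,R_N$ have infinite buffers and a common destination. In each slot $R_i$ stores a new packet with probability $\lambda_i$, independently of everything else. This simplifies \cite{DP}, where overheard packets are correlated with the activity of the sources. A packet can leave from the next slot on.

Let $Q_i(t)$ be the queue length at the beginning of slot $t$, let $W=\sum_iQ_i$ and $\lambda=\sum_i\lambda_i$, and let $S$ be the set of non-empty relays. Relay $R_i$ has a weight $w_i>0$, with $\sum_iw_i=1$. The \emph{idle weight} is
\[
y=y(S)=\sum_{i\notin S}w_i .
\]
At most one packet departs per slot. It departs from $R_i$, $i\in S$, with probability $w_i\varphi(S)$, and we call $\varphi(S)$ the \emph{service level}. The throughput in state $S$ is $c(S)=(1-y)\varphi(S)$. The network is stable if the chain $Q(t)$ is positive recurrent. The mean delay at $R_i$ is then $D_i=\E Q_i/\lambda_i$, where $\E$ refers to the stationary law.

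We assume the following, with a constant $C_0$ independent of $N$.
\begin{enumerate}
\item[(A1)] $1/(C_0N)\le w_i\le C_0/N$ and $\lambda_i\ge1/(C_0N)$ for all $i$.
\item[(A2)] $\varphi(S)=m(y(S))+r(S)$, where $m\in C^2[0,1]$, $1/C_0\le m,m'\le C_0$ and $|m''|\le C_0$. The remainder $r$ vanishes when no relay is empty, and $|r(S)-r(S')|\le C_0|y(S)-y(S')|/N$ for $S'\subset S$.
\item[(A3)] The function $s(y)=(1-y)m(y)$ satisfies $s\le1-1/C_0$ and $-s'(y)\ge y/C_0$.
\end{enumerate}
The function $m$ may depend on $N$. By (A2) a relay benefits when another one empties. By (A3) the channel is not over-contended.

\subsection{Adaptive transmission on the collision channel}
Let the sources leave a slot free with a fixed probability $\bar t>0$. In a free slot, let a non-empty $R_i$ transmit with probability $\alpha_i$, where $\alpha_i/(1-\alpha_i)=w_iH(y)$ for a smooth, positive, nondecreasing $H$. On the collision channel,
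\[
\varphi(S)=\bar t\,H(y)\prod_{j\in S}\big(1+w_jH(y)\big)^{-1}.
\]
Put $G(y)=(1-y)H(y)$, the total attempt rate up to $O(1/N)$. Expanding the logarithm shows that we may take $m$ proportional to $He^{-G}$, and hence $s$ proportional to $Ge^{-G}$. Thus (A2) and (A3) hold if $G(0)\le1$ and $G'$ is negative and bounded away from zero.

Non-adaptive ALOHA with probabilities $p_i\asymp1/N$ and $\sum_ip_i\le1$ has the constant $H=\sum_ip_i/(1-p_i)\le1+O(1/N)$. It satisfies the assumptions with $m(y)=m(0)e^{\min(H,1)y}$.

The throughput-optimal choice $G(0)=1$ gives $s'(0)=0$. This is the many-relay form of the time-sharing condition that leads to the Dirichlet problem in \cite{DP}.

\subsection{The decoupling approximation}
For $\lambda<s(0)$, let $y_*$ solve $s(y_*)=\lambda$. The approximation serves $R_i$ with the constant probability $\mu_i^*=w_im(y_*)$, and predicts the delay
\[
\widehat D_i=\frac{1}{\mu_i^*-\lambda_i},
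\]
up to a factor $1-\lambda_i$ that we omit. Table \ref{tab} lists the associated quantities. The predicted stability region is
\[
\widehat{\mathcal R}=\{\bl:\ \lambda<s(0),\ g_i>0\text{ for all }i\}.
\]

\begin{table}[ht]
\centering
\caption{Basic notation}\label{tab}
\begin{tabular}{|l|l|}\hline
$m_*=m(y_*)$, $m_*'=m'(y_*)$ & predicted service level and its slope\\ \hline
$\rho_i=\lambda_i/\mu_i^*$, $g_i=1-\rho_i$ & predicted load and \emph{gap} of $R_i$\\ \hline
$\epsilon=1-\lambda/s(0)$ & spare capacity of the network\\ \hline
$d=-s'(y_*)$ & slope of the throughput curve\\ \hline
$\psi=\sqrt{y_*/N}$ & fluctuation scale of the idle weight\\ \hline
\end{tabular}
\end{table}

Note that $\sum_iw_ig_i=1-\lambda/m_*=y_*$. Also $d\gtrsim y_*$, and $\epsilon\lesssim y_*(d+y_*)\lesssim d^2$. If $s'(0)=0$, then $d\asymp y_*\asymp\sqrt\epsilon$.

Fix $\eta\in(0,1)$. Our condition on the load is
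\begin{equation}\label{gap}
\lambda<s(0),\qquad g_i\ge N^{-1+\eta}\quad\text{for all }i.
\end{equation}
It implies $y_*\ge N^{-1+\eta}$, $1/N\le\psi\le N^{-\eta/2}y_*$ and $\psi^2/d\lesssim1/N$.

Throughout, $N$ is large, and implicit constants depend only on $C_0$ and on fixed exponents. A quantity is \emph{negligible} if it is $O(N^{-K})$ for every $K$. An event holds \emph{with very high probability} (w.v.h.p.) if its complement has negligible probability. As in \cite{EKY}, we write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\delta>0$ we have $|X|\le N^\delta Y$ w.v.h.p.

\section{Stability analysis}\label{stab}
All our results rest on the following concentration theorem.

\begin{theorem}\label{conc}
Assume (A1)--(A3) and \eqref{gap}. Then the network is stable, each stationary moment of $W$ is bounded by a power of $N$, and in steady state
\[
y-y_*\prec\psi .
\]
\end{theorem}
\begin{proof}See \ref{pconc}.\end{proof}

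The scale $\psi$ is the one for independent queues. It survives although the feedback among the relays can amplify a perturbation by the large factor $1/d$. The proof has three steps.
\begin{enumerate}
\item[Step 1] If all gaps are much larger than $\psi$, the idle weight satisfies a noisy renewal equation. Conservation of packets and monotonicity of the renewal sequence prevent the errors from being amplified.
\item[Step 2] A network with smaller gaps is enclosed between two networks of the kind treated in Step 1.
\item[Step 3] A coupling carries the estimate from a convenient initial law to the steady state.
\end{enumerate}

Let $\Delta=\lambda-c(S)$ be the drift of $W$. Whenever $y-y_*\prec\psi$, Taylor's formula gives $\Delta=d(y-y_*)+O_\prec(\psi^2)$ and $\varphi-m_*=m_*'(y-y_*)+O_\prec(\psi^2)$. Hence
\begin{equation}\label{lin}
\varphi-m_*=\frac{m_*'}{d}\,\Delta+O_\prec(1/N).
\end{equation}
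In steady state $\E\Delta=0$, and so
\begin{equation}\label{mean}
\E\varphi=m_*+O_\prec(1/N).
\end{equation}

\begin{theorem}\label{region}
Assume (A1)--(A3), and let $\eta\in(0,1)$. For all large $N$:
\begin{enumerate}
\item if $(1+N^{-1+\eta})\bl\in\widehat{\mathcal R}$, then the network is stable;
\item if $(1-N^{-1+\eta})\bl\notin\widehat{\mathcal R}$, then it is not stable.
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{pconc}.\end{proof}

\section{Delay analysis}\label{del}
Stationarity of $\E Q_i^2$ gives the exact identity
\begin{equation}\label{square}
\E\big[Q_i(\varphi-m_*\rho_i)\big]=m_*\rho_i(1-\lambda_i).
\end{equation}
For two symmetric queues, such second moment identities determine the delay \cite{SS,DP}. Here \eqref{mean} determines the mean of $\varphi$, and what remains is its covariance with $Q_i$.

\begin{theorem}\label{delay}
Assume (A1)--(A3) and \eqref{gap}. For every $\delta\in(0,\eta)$, uniformly in $i$,
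\begin{equation}\label{err}
\frac{D_i}{\widehat D_i}=1+O\Big(\frac1{Nd^2}+\frac{N^{\delta}}{Ng_i}\Big).
\end{equation}
In particular, $\max_i|D_i/\widehat D_i-1|\to0$ if $N\epsilon\to\infty$. Whatever the value of $\epsilon$, every relay with $g_i\ge N^\eta\psi$ has $D_i/\widehat D_i=1+O(N^{-\eta/2})$.
\end{theorem}
\begin{proof}See \ref{pdelay}.\end{proof}

\begin{remark}
If $-s'(0)$ is bounded away from zero, then $d\asymp1$, and decoupling is accurate under \eqref{gap} alone. This is the case for ALOHA with $\sum_ip_i$ bounded away from one. Under \eqref{gap}, a failure thus requires transmission probabilities that are nearly throughput-optimal.
\end{remark}

\section{Explicit expressions for bottleneck relays}\label{bot}
We call a non-empty set $B$ of relays a \emph{separated bottleneck} if
\begin{equation}\label{sep}
g_i\le N^{-\eta}\,\frac{y_*}{d}\,\psi\quad(i\in B),\qquad g_i\ge \frac{y_*}{C_0}\quad(i\notin B).
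\end{equation}
The size of $B$ is arbitrary, and neither group needs to be symmetric.

\begin{theorem}\label{bottle}
Assume (A1)--(A3), \eqref{gap} and \eqref{sep}, and put $b=\sum_{i\in B}w_i$. Then
\begin{equation}\label{law}
\sum_{i\in B}\frac{D_i}{\widehat D_i}=\big(1+O(N^{-\eta/2})\big)
\left[\,|B|+\frac{\lambda(2-\lambda)(m_*')^2}{2m_*}\cdot\frac{b}{d\,(d+bm_*')}\right].
\end{equation}
\end{theorem}
\begin{proof}See \ref{pbottle}.\end{proof}

If the relays in $B$ are interchangeable, \eqref{law} gives their individual delays. The relays outside $B$ have $g_i\gtrsim N^{\eta/2}\psi$, so their delays are given by Theorem \ref{delay}, applied with $\eta/3$ in place of $\eta$.

\begin{corollary}\label{aloha}
Consider slotted ALOHA with $\bar t=1$ and $p_i=1/N$. Assume (A1) and \eqref{gap}, and let $M$ relays with equal arrival rates form a separated bottleneck. If $\epsilon\to0$, each of these relays satisfies
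\[
\frac{D_i}{\widehat D_i}\sim1+\frac{1-1/(2e)}{2N\epsilon+M\sqrt{2\epsilon}} .
\]
Decoupling is therefore asymptotically exact for them if and only if $(N+M^2)\epsilon\to\infty$.
\end{corollary}
\begin{proof}
Here $m(y)=s(0)e^y$ with $s(0)\to1/e$. Hence $m_*'=m_*$, $d=m_*y_*$, $\lambda=m_*(1-y_*)$ and $y_*\sim\sqrt{2\epsilon}$. Substitute these values and $b=M/N$ in \eqref{law}.
\end{proof}

\section{A numerical example}\label{num}
A network can be specified by its gaps: set $y_*=\sum_iw_ig_i$ and $\lambda_i=w_im(y_*)(1-g_i)$. In ALOHA with $p_i=1/N$, take $g_1=N^{-9/10}$ and $g_i=aN^{-1/2}$ for $i\ge2$, where $a>0$ is fixed. Conditions \eqref{gap} and \eqref{sep} hold with $\eta=1/10$, and $N\epsilon\to a^2/2$. Thus
\[
D_1/\widehat D_1\to1+\frac{1-1/(2e)}{a^2},\qquad D_i/\widehat D_i\to1\quad(i\ge2).
\]
For $a=2$, $1$ and $1/2$, the first limit is about $1.20$, $1.82$ and $4.26$. The arrival rates in this example differ only by a relative amount $O(N^{-1/2})$. The discrepancy does not come from a misplaced stability boundary, since the error in \eqref{mean} is much smaller than $g_1$.

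\section{Conclusions and future work}
For asymmetric adaptive networks that satisfy (A1)--(A3), we located the stability region within a factor $1\pm N^{-1+\eta}$. Inside that margin, we showed that decoupling gives every mean delay when the spare capacity is much larger than $1/N$, and we found the correction for separated bottlenecks.

When $Nd^2$ is bounded, we have not determined the delay of relays with $g_i<N^\eta\psi$ that do not form a separated bottleneck. For them we have only the bound \eqref{err}. Our results also leave out gaps below $N^{-1+\eta}$, over-contended channels, and the reception of several packets per slot. An extension to the correlated arrivals produced by source--relay cooperation would be useful as well.

\appendix
\section{Preparatory results}\label{prep}
We assume (A1)--(A3) and \eqref{gap}, and write $|x|$ for the $\ell^1$ norm. Polynomially many events that hold w.v.h.p.\ also hold jointly w.v.h.p. In expectations we discard events of negligible probability when the integrand has polynomially bounded moments.

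\begin{lemma}\label{order}
Let two networks with the same weights be in states $L\le Q$, where entries may be infinite. Suppose that the first has no larger arrival rates and no smaller service level. Then the next slot can be coupled so that the order is preserved.
\end{lemma}
\begin{proof}
Couple the arrivals monotonically. If $L_i>0$, a departure from $R_i$ is at most as likely in $Q$ as in $L$. These events are disjoint for different $i$, so we can arrange that the first implies the second for all such $i$. A departure from $Q_i$ with $L_i=0$ cannot break the order.
\end{proof}

By (A2), $\varphi$ is nonincreasing in $S$. Ordered copies of our network can therefore be kept ordered.

\begin{lemma}\label{infl}
Let $L(t)\le Q(t)$ be copies of the network, with idle weights $y_L\ge y_Q$. There are constants $c_1,C_1>0$ such that, for every $T$,
\begin{multline*}
\E|Q(T)-L(T)|+c_1d\sum_{t<T}\E[y_L(t)-y_Q(t)]\\
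\le\E|Q(0)-L(0)|+C_1\sum_{t<T}\PP\big(y_L(t)<y_*/2\big).
\end{multline*}
\end{lemma}
\begin{proof}
By (A2), the drift of $|Q-L|$ is $s(y_L)-s(y_Q)+O((y_L-y_Q)/N)$. For $v\ge y_*/4$ we have $d\le-s'(v)+O(v)\lesssim-s'(v)$. If $y_L\ge y_*/2$, the upper half of $[y_Q,y_L]$ lies in this range. Since $d\gg1/N$, the drift is then at most $-c_1d(y_L-y_Q)$. In all cases it is bounded. Sum over $t$.
\end{proof}

Let $P_i^{\ell}$ be the transition operator of $R_i$ in isolation, served at the constant level $\ell$. Put $\mu=w_i\ell$ and $g=1-\lambda_i/\mu$. If $g>0$, the stationary law $\pi_i^\ell$ is given by
\begin{equation}\label{geo}
\pi_i^\ell\big((x,\infty)\big)=(1-g)\Big(1-\frac{g}{1-\lambda_i}\Big)^x,\qquad x\ge0 .
\end{equation}
This law decreases stochastically in $\ell$, and $\pi_i^\ell([0,x])\lesssim g(x+1)$. Changing $\ell$ by $\xi\ll g$ changes its distribution function by $O(\xi/g)$, and its mean by $O(\xi/g^2)$.

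\begin{lemma}\label{prod}
Let $A_t$ be the event that the service level lies in $[\ell_-,\ell_+]$ in slots $0,\dots,t-1$. For positive, bounded, nonincreasing functions $f_i$,
\[
\E\Big[1_{A_t}\prod_if_i(Q_i(t))\,\Big|\,Q(0)\Big]\le\prod_i(P_i^{\ell_+})^tf_i(Q_i(0)).
\]
For nondecreasing $f_i$ the same holds with $\ell_-$ in place of $\ell_+$.
\end{lemma}
\begin{proof}
Let $\tilde f_i(x)=(1-\lambda_i)f_i(x)+\lambda_if_i(x+1)$. In one slot at level $\ell$, the conditional mean of the product is $(1+\sum_i\delta_i)\prod_i\tilde f_i(Q_i)$, where
\[
\delta_i=w_i\ell\,1_{\{Q_i>0\}}\big(\tilde f_i(Q_i-1)/\tilde f_i(Q_i)-1\big).
\]
The $\delta_i$ have one sign and exceed $-1$, so $1+\sum_i\delta_i\le\prod_i(1+\delta_i)$. The mean is thus at most $\prod_iP_i^\ell f_i(Q_i)$. Replace $\ell$ by $\ell_\pm$ and iterate, noting that $P_i^{\ell_\pm}$ preserves monotonicity.
\end{proof}

Apply Lemma \ref{prod} to exponentials. It follows that, on $A_t$, a sum of nonincreasing functions of the $Q_i(t)$ obeys the Hoeffding and Bernstein bounds for independent queues. The level is $\ell_+$ for the upper tail and $\ell_-$ for the lower tail.

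Now fix an isolated queue with $\ell\asymp1$ and $g\ge1/N$. Let $p_u(x)$ be the probability that it is empty after $u$ slots, starting from $x$. Let $\Sigma_u$ be the random walk whose steps are a Bernoulli$(\mu)$ variable minus an independent Bernoulli$(\lambda_i)$ variable. Let $\tau_x$ be its hitting time of $x\ge0$, and put $h_u(x)=\PP(\tau_x=u)$ for $u\ge1$. Thus $\sum_uh_u(x)=1_{\{x>0\}}$.

\begin{lemma}\label{one}
\begin{enumerate}
\item[(a)] For $x,u\ge1$ and a Bernoulli$(\lambda_i)$ variable $a$,
\[
\mu\,\E[p_{u-1}(x-1+a)-p_{u-1}(x+a)]=h_u(x).
\]
In particular, $0\le p_{u-1}(x-1)-p_{u-1}(x)\lesssim Nh_u(x)$.
\item[(b)] The sequence $\sum_x\pi_i^\ell(x)\PP(\tau_x>u)$, $u\ge0$, is log-convex. It is bounded away from zero for $u\le c_2N/g^2$, where $c_2\in(0,1)$ is a constant.
\item[(c)] The function $h_u$ is unimodal and at most $\mu$. Fix $\delta>0$ and put $n_u=N^\delta\sqrt{1+u/N}$. For $u\le N^{1+\delta}/g^2$, we have $h_u(x)\lesssim N^\delta/(N+u)$, and $h_u(x)$ is negligible if $x>n_u$. For $x\lesssim N^{\delta/2}/g$, the probability $\PP(\tau_x>N^{1+\delta}/g^2)$ is negligible.
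\end{enumerate}
\end{lemma}
\begin{proof}
(a) Run queues from $x-1+a$ and $x+a$ with the same arrivals and service opportunities. They differ by one until the upper queue is served at length one. The expectation is the probability that they are at $(0,1)$ after $u-1$ slots. Multiplying by $\mu$ gives the probability that they merge in the $u$th slot. Pair each service opportunity with the preceding arrival variable; merging in that slot is then the event $\tau_x=u$.

(b) The walk $x-\Sigma_u$, killed at zero, is reversible for the restriction of $\pi_i^\ell$ to $x\ge1$. Its holding probability exceeds $1/2$, so its operator $\mathsf P$ is nonnegative definite. The sequence equals $\langle1,\mathsf P^u1\rangle$, which is log-convex by the spectral theorem. By \eqref{geo}, $x\ge1/g$ with probability bounded away from zero. By Kolmogorov's inequality, the walk $\Sigma$ stays below $1/g$ for $c_2N/g^2$ steps with probability at least $1/2$.

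(c) The last step must go up, so $h_u\le\mu$. The hitting time theorem \cite{HK} states that $h_u(x)=(x/u)\PP(\Sigma_u=x)$. This is log-concave in $x$, since $\Sigma_u$ is a difference of independent binomial variables. Further, $\PP(\Sigma_u=x)\lesssim(1+u/N)^{-1/2}$, the mean of $\Sigma_u$ is $\mu gu\asymp gu/N$, and its variance is $O(u/N)$. The remaining claims follow from these facts and Bernstein's inequality.
\end{proof}

\section{Concentration for networks with large gaps}\label{paux}
Fix $\alpha\in(0,\eta/4)$, and put $\zeta=N^\alpha\psi$ and $\xi=N^{\alpha/2}\psi$. An \emph{auxiliary network} is specified by a level $\bar m$ and a set $I$ of relays. The relays outside $I$ are permanently non-empty. Put
\[
\bar g_i=1-\frac{\lambda_i}{w_i\bar m},\qquad \bar y=\sum_{i\in I}w_i\bar g_i,\qquad\beta=\bar m-m(\bar y).
\]
The service level is $\varphi(S)+\beta$, and the initial law is $\bigotimes_{i\in I}\pi_i^{\bar m}$. We require
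\begin{equation}\label{auxc}
\bar g_i\gtrsim\zeta\quad(i\in I),\qquad|\bar m-m_*|+|\bar y-y_*|\lesssim\zeta\log N.
\end{equation}
Then $|\beta|\lesssim\zeta\log N\ll y_*$, and by (A2) and (A3) the transition probabilities are well defined.

\begin{lemma}\label{aux}
In an auxiliary network, for every fixed $K$, w.v.h.p.\ $|y(t)-\bar y|\le\xi$ for all $0\le t\le N^K$.
\end{lemma}
\begin{proof}
Put $z=y-\bar y$ and $\delta=\alpha/10$. Sums over $i$ run over $I$, and $p_u^i,h_u^i$ refer to $R_i$ at level $\bar m$. Fix $t\le N^K$, and work on the event that $|z(j)|\le\xi$ for $0\le j<t$. It suffices to prove that, on this event, $|z(t)|\le\xi$ w.v.h.p.

\emph{The renewal equation.} Extend the process back to time $-N^4$ by independent stationary queues at level $\bar m$. Write the service level in slot $j$ as $\bar m+m'(\bar y)\tilde z(j)$. Then $\tilde z(j)=0$ for $j<0$, and $\tilde z(j)=z(j)+O(\xi^2)$ for $0\le j<t$. Define
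\[
\hat k_u(j)=\frac{m'(\bar y)}{\bar m}\sum_iw_ih^i_u(Q_i(j)),\qquad
k_u=\frac{m'(\bar y)}{\bar m}\sum_iw_i\,\pi_i^{\bar m}(h_u^i).
\]
Take the Doob decomposition of $j\mapsto\sum_iw_ip^i_{t-j}(Q_i(j))$. Its value at time $t$ is $y(t)$. By Lemma \ref{one}(c), its value at time $-N^4$ is w.v.h.p.\ $\bar y$ up to a negligible error, which we omit. Lemma \ref{one}(a) gives
\begin{equation}\label{volt}
z(t)=\sum_{j=0}^{t-1}\tilde z(j)\,\hat k_{t-j}(j)+M_t ,
\end{equation}
where $M_t$ is the sum of the martingale increments. The same identity holds at all earlier nonnegative times.

Define the renewal sequence by $U_0=1$, $U_v=\sum_{u=1}^vk_uU_{v-u}$ for $v\ge1$, and $U_v=0$ for $v<0$. Since
\[
1-\sum_uk_u\ge1-\frac{m'(\bar y)(1-\bar y)}{\bar m}=\frac{-s'(\bar y)+\beta}{\bar m}\gtrsim d,
\]
we have $\sum_vU_v\lesssim1/d$. Put $e_u(j)=\hat k_u(j)-k_u$. Solving \eqref{volt} gives
\begin{equation}\label{solved}
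z(t)=\sum_{j=0}^{t-1}\tilde z(j)\sum_{u\ge1}e_u(j)U_{t-j-u}+\sum_{v=0}^tU_vM_{t-v}+O(\xi^2/d).
\end{equation}
The last term is $o(\xi)$. We show that the other two are as well.

\emph{The empirical kernel.} Before time $t$ the service level is $\bar m+O(\xi)$. The initial law lies between the stationary laws at the two extreme levels, so Lemma \ref{prod} applies with those stationary laws. First, it gives $Q_i(j)\prec1/\bar g_i$ for $j\le t$.

Let $I_u=\{i\in I:u\le N^{1+\delta}/\bar g_i^2\}$ and $\theta_u=\sum_{i\in I_u}w_i$. The set $I_u$ is empty for $u>N^{3+\delta}$. By Lemma \ref{one}(c), at a negligible total cost we may replace $h_u^i(x)$ by zero when $i\notin I_u$ or $x>n_u$. The resulting function is unimodal. It is therefore the difference of two nonincreasing functions, each of size $O(N^\delta/(N+u))$. The distribution functions at the extreme levels differ by $O(\xi/\zeta)$, so Hoeffding's bound gives
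\begin{equation}\label{ek}
\max_{0\le j<t}|e_u(j)|\prec\frac{N^\delta}{N+u}\Big(N^{-\alpha/2}\theta_u+\sqrt{\theta_u/N}\Big).
\end{equation}
Bernstein's bound gives $\sum_iw_i1_{\{Q_i(j)\le n_u\}}\prec y_*n_u$. With $\tilde h^i_u(x)=h_u^i(x)+h_u^i(x+1)$, it follows that, for $-N^4\le j<t$,
\begin{equation}\label{env}
\sum_iw_i\tilde h^i_u(Q_i(j))\prec\frac{N^\delta}{N+u},\qquad
\sum_iw_i\tilde h^i_u(Q_i(j))^2\prec\frac{N^{2\delta}y_*n_u}{(N+u)^2}.
\end{equation}

\emph{The renewal sequence.} Put $\kappa_u=\sum_{v=1}^uk_v$. Sums of log-convex sequences are log-convex, so $1-\kappa_u$ is log-convex by Lemma \ref{one}(b). Kaluza's theorem \cite{Kaluza} states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. Here
\[
\Big(\sum_{u\ge0}(1-\kappa_u)x^u\Big)^{-1}=(1-x)\sum_{v\ge0}U_vx^v ,
\]
so $U_v$ is nonincreasing for $v\ge0$.

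Let $\omega_u=\sum_{0\le v<u}U_v$. A renewal before time $u$ uses only steps shorter than $u$, so $\omega_u\le1/(1-\kappa_{u-1})$. For $u'=\lceil c_2N^{-\delta}u\rceil$, Lemma \ref{one}(b) gives $1-\kappa_{u'-1}\gtrsim\theta_u$. Monotonicity gives $\omega_u\le(u/u')\omega_{u'}$. Therefore
\begin{equation}\label{om}
\omega_u\lesssim\min\big(N^\delta/\theta_u,\ 1/d\big).
\end{equation}

Next, Lemma \ref{one}(c) gives $k_u\lesssim N^\delta y_*n_u/(N+u)$, and hence $\kappa_v\lesssim N^{2\delta}y_*\sqrt{v/N}$. So $\kappa_{v_0}\le1/2$ for some $v_0\asymp N^{1-4\delta}/y_*^2$. For $1\le v\le v_0$ we have $vU_v\le\omega_{v+1}-1\le2\kappa_v$. For $v>v_0$ we have $U_v\le1/v_0$. Since $d\gtrsim y_*$,
\begin{equation}\label{U2}
\sum_{v\ge1}U_v^2\lesssim N^{4\delta}\frac{y_*^2}{N}\Big(\log N+\frac1d\Big)\prec N^{4\delta}\psi^2 .
\end{equation}

\emph{The first term of \eqref{solved}.} Since $\sum_uh^i_u(x)=1_{\{x>0\}}$,
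\[
\sum_ue_u(j)=-\frac{m'(\bar y)}{\bar m}\,z(j)=O(\xi).
\]
We may therefore replace $U_{t-j-u}$ by $U_{t-j-u}-U_{t-j}$, at a total cost $O(\xi^2/d)$. Monotonicity gives $\sum_n|U_{n-u}-U_n|\le2\omega_u$. By \eqref{ek} and \eqref{om}, what remains is
\[
\lesssim\xi\sum_u\omega_u\max_j|e_u(j)|\prec\xi\,N^{2\delta}\big(N^{-\alpha/2}+(Nd)^{-1/2}\big).
\]
As $Nd\gtrsim N^\eta$, this is smaller than $\xi$ by a power of $N$.

\emph{The second term of \eqref{solved}.} Group the martingale increments by slot. By Lemma \ref{one}(a), a jump of $Q_i$ in slot $j$ contributes at most a constant times
\[
\gamma_i(j)=\sum_{0\le v<t-j}U_v\,\tilde h^i_{t-j-v}(Q_i(j))\lesssim1/N .
\]
Here we used $h_u^i\lesssim1/N$ and $U_v\le k_1\lesssim1/N$ for $v\ge1$. A given queue jumps with probability $O(1/N)$, and two given queues both jump with probability $O(1/N^2)$. The conditional variance in slot $j$ is thus $O(\sum_iw_i\gamma_i(j)^2)$. By the Cauchy--Schwarz inequality,
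\[
\gamma_i(j)^2\lesssim\tilde h^i_{t-j}(Q_i(j))^2+\sum_{1\le v<t-j}U_v^2\,\tilde h^i_{t-j-v}(Q_i(j)).
\]
By \eqref{env} and \eqref{U2}, the conditional variances sum to $O_\prec(N^{4\delta}\psi^2)$. The number of jumps in a slot is $O_\prec(1)$, and we may truncate it at a small power of $N$ with negligible error. Freedman's inequality \cite{Freedman} now bounds the second term by $O_\prec(N^{2\delta}\psi)$. This too is smaller than $\xi$ by a power of $N$.
\end{proof}

\section{Proofs of Theorems \ref{conc} and \ref{region}}\label{pconc}
\subsection{Enclosing the network}
Let $X(t)$ be the network started from $\bigotimes_i\pi_i^{m_*}$. We claim that
\begin{equation}\label{trans}
y_X(t)-y_*\prec\psi
\end{equation}
over any polynomial time horizon. Fix $\alpha$ and $\zeta$ as in \ref{paux}.

First take $\bar m=m_*+\zeta$, and let $I$ contain all relays. Then $\bar y=1-\lambda/\bar m\ge y_*$, and \eqref{auxc} holds. From $s(\bar y)\le\lambda$ we get $m(\bar y)\le\bar m$, that is, $\beta\ge0$. By Lemma \ref{order} this auxiliary network can be kept below $X$. Lemma \ref{aux} gives $y_X\le y_*+O(\zeta)$ w.v.h.p.

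For the other direction, put $\ell_i=\lambda_i/w_i<m_*$. Let $\nu_k$ be the total weight of the relays with $\ell_i>m_*-k\zeta$. Each $\nu_k$ is zero or lies in $[1/(C_0N),1]$, so $\nu_{k+2}\le2\nu_k$ for some $0\le k\lesssim\log N$. Take $\bar m=m_*-(k+1)\zeta$ and $I=\{i:\ell_i\le\bar m-\zeta\}$. Then
\[
-(k+1)\zeta\le\sum_{i\notin I}w_i(\bar m-\ell_i)\le-\zeta\nu_k+\zeta(\nu_{k+2}-\nu_k)\le0 .
\]
With $y_1=1-\lambda/\bar m\in[0,y_*]$, this gives $y_1\le\bar y\le y_1+O(\zeta\log N)$. So \eqref{auxc} holds. From $s(y_1)\ge\lambda$ we get $m(\bar y)\ge m(y_1)\ge\bar m$, that is, $\beta\le0$. This auxiliary network can be kept above $X$, and hence $y_X\ge y_*-O(\zeta\log N)$ w.v.h.p. Since $\alpha$ is arbitrarily small, \eqref{trans} follows.

\subsection{Stability}
By \eqref{trans}, relation \eqref{lin} holds along $X$. Let $V(x)=\sum_ix_i^2/w_i+(m_*'/d)|x|^2$. The drift of $V(X)$ is
\begin{multline*}
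-2\sum_iX_i(m_*g_i+\varphi-m_*)+\frac{2m_*'}{d}|X|\Delta+O(N)\\
=-2m_*\sum_ig_iX_i+O_\prec(|X|/N)+O(N).
\end{multline*}
By \eqref{gap}, this is at most $O(N)$ w.v.h.p. Take $T=N^8$. Since $\E V(X(0))\lesssim N^5$, we obtain $\E|X(t)|\lesssim N^{9/2}$ for $t\le T$.

Averaged over $[0,T)$, the expected drifts of $|X|/d$ and of $X_i/w_i$ are therefore $O(N^{-5/2})$. By \eqref{lin}, the time average of $\E\varphi$ is $m_*+O_\prec(1/N)$. The drift of $X_i/w_i$ is
\[
-m_*g_i-(\varphi-m_*)+\varphi1_{\{X_i=0\}} .
\]
It follows that $\sum_{t<T}\PP(X_i(t)=0)\gtrsim g_iT$ for every $i$.

Now let $|x|>NT$, so that $x_i>T$ for some $i$. Start a copy $Q$ from $x\vee X(0)$. Its $i$th queue cannot empty before time $T$, so $y_X-y_Q\ge w_i1_{\{X_i=0\}}$. Lemmas \ref{order} and \ref{infl} give, for a constant $c_3>0$,
\[
\E_xW(T)\le\E|Q(T)|\le|x|+O(N^{9/2})-c_3\,d\,w_ig_iT\le|x|-1,
\]
because $d\,w_ig_iT\gtrsim N^5$. In $T$ slots $W$ changes by at most $NT$. Foster's criterion gives stability. Hajek's bound for negative drift and bounded increments \cite{Hajek} gives the stationary $W$ an exponential tail on a scale polynomial in $N$.

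\subsection{Passage to the steady state}
Let $Q$ be stationary, with $Q(0)$ independent of $X(0)$, and start $L$ from $Q(0)\wedge X(0)$. Coupling $L$ with $X$ shows that $y_L\ge y_*/2$ w.v.h.p. Apply Lemma \ref{infl} to $(L,X)$ and to $(L,Q)$ with $T=N^K$.

When two ordered states have different idle weights, these differ by at least $1/(C_0N)$. The time averages of $\PP(y_L\ne y_X)$ and $\PP(y_L\ne y_Q)$ are therefore $O(N^{C-K})$, with $C$ independent of $K$. Since $K$ is arbitrary, \eqref{trans} gives $y_Q-y_*\prec\psi$. This proves Theorem \ref{conc}.\hfill$\square$

\subsection{The stability region}
Scaling the arrival rates down increases $y_*$ and $m_*$. Under the first hypothesis of Theorem \ref{region}, all gaps are therefore at least $N^{-1+\eta}/2$. Theorem \ref{conc} applies with $\eta/2$ in place of $\eta$.

For the second claim, suppose that $\bl$ is stable, so that $\lambda_i\lesssim1/N$. Let $a\in(0,1]$ be the largest number such that $a\bl$ satisfies \eqref{gap} with $\eta/2$. Then $a\gtrsim1$, so (A1) holds for $a\bl$ with a larger constant. If $a<1$, some relay $R_i$ has gap exactly $N^{-1+\eta/2}$ under $a\bl$. Flow balance, Lemma \ref{order} and \eqref{mean} give
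\[
\lambda_i\le w_i\E_{\bl}\varphi\le w_i\E_{a\bl}\varphi=a\lambda_i\big(1+O(N^{-1+\eta/2})\big).
\]
In either case $a\ge1-N^{-1+\eta}$, and so $(1-N^{-1+\eta})\bl\in\widehat{\mathcal R}$.\hfill$\square$

\section{Proof of Theorem \ref{delay}}\label{pdelay}
The last claim follows from \eqref{square}, because $\varphi-m_*\rho_i=m_*g_i+O_\prec(\psi)$. For \eqref{err} we prove
\begin{equation}\label{cov}
|\Cov(Q_i,\varphi)|\lesssim\frac1{Nd^2}.
\end{equation}
We follow the effect of a few extra packets through a monotone coupling, a standard device for attractive particle systems \cite{Liggett}.

Let $P$ be the transition operator of the network, let $q_i(x)=x_i$, and let $T$ be a large power of $N$. Put $\chi(x)=\sum_{t<T}\PP_x(y(t)<y_*/2)$. Then $\chi\le T$, and its stationary mean is negligible by Theorem \ref{conc}.

Given states $x$ and $x'$, compare the copies started from them with the copy $L$ started from $x\wedge x'$. Lemma \ref{infl} and (A2) give
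\begin{equation}\label{i1}
\sum_{v<T}|P^v\varphi(x)-P^v\varphi(x')|\lesssim\frac{|x-x'|+\chi(x)}d .
\end{equation}
For ordered copies $L\le Q$, the drift of $Q_i-L_i$ is at most $w_i(\varphi_L-\varphi_Q)$. Hence, for $v\le T$,
\begin{equation}\label{i2}
|P^vq_i(x)-P^vq_i(x')|\lesssim|x_i-x_i'|+\frac{|x-x'|+\chi(x)}{Nd}.
\end{equation}

First take $x,x'$ independent and stationary in \eqref{i1}. This shows that $\E|P^{n}\varphi-\E\varphi|\le N^C/T$ for some $n<T$, with $C$ independent of $T$. The second moment of $Q_i$ is polynomially bounded. So $|\Cov(P^nq_i,P^n\varphi)|\le1/N$ if $T$ is large enough.

Next let $x,x'$ be conditionally independent one-slot successors of a stationary state. Repeated use of the law of total covariance gives
\begin{multline*}
\Cov(q_i,\varphi)=\Cov(P^nq_i,P^n\varphi)\\
+\frac12\sum_{v<n}\E\Big[\big(P^vq_i(x)-P^vq_i(x')\big)\big(P^v\varphi(x)-P^v\varphi(x')\big)\Big].
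\end{multline*}
Here $\E|x-x'|^2\lesssim1$ and $\E[|x_i-x_i'|\,|x-x'|]\lesssim1/N$. By \eqref{i1} and \eqref{i2}, the sum is $O(1/(Nd)+1/(Nd^2))$. Since $d\lesssim1$, this proves \eqref{cov}.

Finally, \eqref{square}, \eqref{mean} and \eqref{cov} give
\[
\big(m_*g_i+O_\prec(1/N)\big)\E Q_i=m_*\rho_i+O\big(1/(Nd^2)\big).
\]
As $D_i/\widehat D_i=g_i\E Q_i/\rho_i$ and $\rho_i\gtrsim1$, we obtain \eqref{err}. The statement for $N\epsilon\to\infty$ follows from $\epsilon\lesssim d^2$.\hfill$\square$

\section{Proof of Theorem \ref{bottle}}\label{pbottle}
Put $W_B=\sum_{i\in B}Q_i$, $y_B=\sum_{i\in B}w_i1_{\{Q_i=0\}}$, $y_B^*=\sum_{i\in B}w_ig_i$ and $g_B=\max_{i\in B}g_i$. Let
\[
Z=\sum_{i\notin B}\Big(Q_i-\frac{\rho_i(1-\lambda_i)}{g_i}\Big)
\]
be the backlog outside $B$, centered at its decoupled mean.

We first bound $Z$. Fix a small $\delta>0$. By Theorem \ref{conc}, w.v.h.p.\ the service level lies in $m_*\pm N^\delta\psi$ throughout any polynomial time window, and the queues are polynomially bounded at its start. Apply Lemma \ref{prod} to the relays outside $B$. Take the window so long that the isolated queues reach their stationary laws up to a negligible error.

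These relays have $g_i\gtrsim y_*\gg N^\delta\psi$. So $Q_i\prec1/y_*$, and their means at the two extreme levels differ by $O(N^\delta\psi/y_*^2)$. Hoeffding's bound for the truncated queues gives
\begin{equation}\label{Z}
Z\prec\frac{N\psi}{y_*^2}+\frac{\sqrt N}{y_*}\lesssim\frac1{y_*\psi}.
\end{equation}
By \eqref{sep}, it follows that $g_BZ\prec N^{-\eta}/d$.

The drift of $W_B$ is $\varphi y_B-m_*y_B^*-b(\varphi-m_*)$. Its mean is zero, so \eqref{mean} gives $\E[\varphi y_B]\lesssim bg_B$. Subtracting this drift from $\Delta$ and using \eqref{lin}, we find that the drift of $Z$ is
\begin{equation}\label{dZ}
\Big(1+\frac{bm_*'}d\Big)\Delta+m_*y_B^*-\varphi y_B+O_\prec(b/N).
\end{equation}

Let $\sigma^2$ and $\sigma_0^2$ be the stationary second moments of the increments of $W$ and $Z$. At most one packet leaves per slot, and the arrivals are independent of it. Flow balance thus gives
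\[
\sigma^2=\lambda(2-\lambda)-\sum_i\lambda_i^2 .
\]
The same formula for the relays outside $B$ gives $\sigma_0^2=\sigma^2+O(b)$.

Stationarity of $\E(W_B+Z)^2$ and $\E Z^2$, together with \eqref{Z} and \eqref{dZ}, yields
\[
\E[(W_B+Z)\Delta]=-\frac{\sigma^2}2,\qquad
\Big(1+\frac{bm_*'}d\Big)\E[Z\Delta]=-\frac{\sigma_0^2}2+O_\prec\Big(\frac{N^{-\eta}b}{d}\Big).
\]
Eliminating $\E[Z\Delta]$, we obtain
\begin{equation}\label{WB}
-\frac{m_*'}d\,\E[W_B\Delta]=\frac{\sigma^2(m_*')^2\,b}{2d(d+bm_*')}\big(1+O_\prec(N^{-\eta})\big)+O\Big(\frac b{d+b}\Big).
\end{equation}
The last term is $O(|B|/(Nd))=O(N^{-\eta}|B|)$.

Now sum \eqref{square} over $B$ and use \eqref{lin}:
\[
m_*\sum_{i\in B}g_i\E Q_i=m_*\sum_{i\in B}\rho_i(1-\lambda_i)-\frac{m_*'}d\,\E[W_B\Delta]+O_\prec\Big(\frac{\E W_B}N\Big).
\]
By \eqref{gap}, the last term is $O_\prec(N^{-\eta})$ times the left side. For $i\in B$ we have $\rho_i=1+O(N^{-1/2})$, and $\sigma^2=\lambda(2-\lambda)+O(1/N)$. Substituting \eqref{WB} and $D_i/\widehat D_i=g_i\E Q_i/\rho_i$ proves \eqref{law}.\hfill$\square$

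\end{document}
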